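# Optimal Intensity Estimation for Poisson Processes with Compositional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ Poisson processes whose common intensity $\lambda=\Lambda f$ has been deformed by independent random time warpings. Schluck, Wu and Srivastava proved that a Karcher mean of kernel estimates converges to the density $f$ in the phase distance when first $\Lambda$ and then $n$ tends to infinity. We determine the minimax rate in this distance, up to constant factors, for every $n\ge1$ and $\Lambda\ge1$. The density has Hölder smoothness $s>1/2$, and the derivatives of the warpings have smoothness $r\le s$. When $s>6r$, the rate passes through regimes governed by pairs, triples and larger groups of nearby events, and the number of regimes is unbounded as $s/r$ grows. We also remove the inner limit from the consistency theorem. A single estimator is strongly consistent as $n\to\infty$, for fixed or arbitrarily varying $\Lambda\ge1$, with no continuity or boundedness assumption on the density or on the derivatives of the warpings.

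## 1 Introduction

Poisson processes are a standard model for event times recorded in repeated trials, such as neural spike trains. The trials often run on slightly different clocks. Pooling them then blurs the intensity, so an estimator has to account for the random time warping of each trial, also called compositional noise.

Schluck, Wu and Srivastava [14] write the intensity as $\lambda=\Lambda f$, with $f$ a density. They estimate $f$ by a Karcher mean of kernel estimates under a phase distance $d_{ext}$. Their main theorem states that
$$\lim_{n\to\infty}\lim_{m\to\infty}d_{ext}(\hat f,f)=0\quad\text{a.s.}$$
along total intensities $\Lambda_m\ge\alpha\log m$, $\alpha>1$. It assumes that $f$ is continuous, and that $f$ and the derivatives of the warpings are bounded above and below. The theorem gives no rate, and its inner limit requires each trial to reveal its own density.

Rates are known for related problems. Bigot et al. [2] treat random shifts with a known law. Panaretos and Zemel [11] and Bigot et al. [3] treat the Wasserstein barycenter, which averages quantile functions. Peng et al. [12] show that the barycenter is not identifiable from samples of bounded size. The closest result is that of Bourarach, Heck and Patilea [5]. For $n$ random $C^\alpha$ densities, each sampled $m$ times, they find the Wasserstein minimax rate
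$$n^{-1/2}+m^{-(1+\alpha)}+\{m\log(2n)\}^{-(1+\alpha)/2}.$$
Their method uses the linearity of the target in the quantile function. The Karcher mean of [14] averages the *square root of the derivative* of the quantile function. Fine oscillations of the warpings do not cancel in this average, and we know of no earlier rate for it.

This paper strengthens the theorem of [14] in two ways. Theorem 1 gives the minimax rate in $d_{ext}$ for all $n$ and $\Lambda$, with no logarithmic gap. Two of its terms are analogous to terms in [5]. The others,
$$(n\Lambda^k)^{-1/p_k},\qquad p_k=2+\frac1s+\frac{k-1}{kr},\qquad k=2,3,\dots,$$
have no counterpart there. They arise because the $k$-th moment of a fine oscillation affects the Karcher mean but can be detected only from $k$ nearby events in the same trial. Theorem 2 gives strong consistency with the single limit $n\to\infty$, and drops the continuity and boundedness assumptions of [14].

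Several of our tools come from earlier work.

- Generating-function inversion and the fixed-exposure scale $\log n/\log\log n$ come from Poisson mixtures [7, 19]. Fathallah [6] gives a sharp analysis with growing exposure, including a logarithmic transition window. See [9, 17] for binomial mixtures.
- Unbiased estimation of Taylor terms goes back to work on integral functionals [4, 8]. Our truncation of multiscale products is modelled on that of Robins et al. [13].
- The exponent $p_2$ also occurs in variance function estimation with random design [15].
- The lower bound uses moment matching [10, 18], which [5] combines with a coupling of signs in the barycenter problem.

Section 2 presents the model and the estimator, and Section 3 proves the minimax theorem. Section 4 treats intensities without smoothness. Section 5 illustrates the regimes, and Section 6 discusses what remains open. The supporting lemmas are in the Appendix.

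## 2 Method

### 2.1 Poisson Process with Compositional Noise

Let $\Gamma$ be the set of absolutely continuous bijections of $[0,1]$ whose derivative is positive almost everywhere. Let $f$ be an almost everywhere positive density on $[0,1]$, and let $\gamma_1,\dots,\gamma_n$ be i.i.d. elements of $\Gamma$. Given the warpings, the observations $S_1,\dots,S_n$ are independent Poisson processes with intensities
$$\Lambda f_i,\qquad f_i=(f\circ\gamma_i)\dot\gamma_i .$$
We use the centering condition from the proof in [14]: for some constant $\beta>0$,
$$E\sqrt{(\gamma_1^{-1})'(t)}=\beta\quad\text{for almost every }t.\tag{1}$$

We write $F,F_i,G$ for the primitives of $f,f_i,g$ that vanish at $0$, and $\|\cdot\|$ for the $\mathbb L^2$ norm.

### 2.2 Phase Distance and Karcher Mean

For an almost everywhere positive density $g$, put
$$\psi_g=\sqrt{(G^{-1})'}=g^{-1/2}\circ G^{-1}.$$
This is a unit vector of $\mathbb L^2[0,1]$. The phase distance of [14] is $d_{ext}(g,h)=\|\psi_g-\psi_h\|$. For positive $v\in\mathbb L^2[0,1]$, let $\mathcal D(v)$ be the density with quantile function $u\mapsto\|v\|^{-2}\int_0^uv^2$, so that $\psi_{\mathcal D(v)}=v/\|v\|$.

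**Lemma 1.** *Let $\mu=E\psi_{f_1}$. Condition (1) is equivalent to $\mu=\beta\psi_f$. Under it, $f=\mathcal D(\mu)$, and every positive $v\in\mathbb L^2[0,1]$ satisfies*
$$d_{ext}(\mathcal D(v),f)\le2\|v-\mu\|/\beta.\tag{2}$$

*Proof.* Since $F_1^{-1}=\gamma_1^{-1}\circ F^{-1}$, we have $\psi_{f_1}=\big(\sqrt{(\gamma_1^{-1})'}\circ F^{-1}\big)\psi_f$. Taking expectations gives the equivalence. Inequality (2) is $\big\|v/\|v\|-\mu/\|\mu\|\big\|\le2\|v-\mu\|/\|\mu\|$. ∎

Thus $f$ is the population Karcher mean, and it suffices to estimate $\mu$. Extend functions by zero and write $\theta_j(v)=\int e^{2\pi \mathrm i ju}v(u)\,du$. A change of variables gives
$$\theta_j(\mu)=E\int_0^1e^{2\pi\mathrm i jF_1(t)}\sqrt{f_1(t)}\,dt.\tag{3}$$
We will estimate the two factors of this integrand from independent parts of each trial.

### 2.3 Smoothness Classes and the Rate

Let $\|g\|_{C^s}$ be the largest supremum norm of the derivatives of orders $0,\dots,\lceil s\rceil-1$, plus the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the last one. Fix $s>1/2$, $0<r\le s$ and $M>1$.

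**Definition 1.** The class $\mathcal M$ consists of the pairs $(f,\text{law of }\gamma_1)$ that satisfy (1) and
$$f\ge1/M,\quad\|f\|_{C^s}\le M,\qquad\dot\gamma_1\ge1/M,\quad\|\dot\gamma_1\|_{C^r}\le M\ \text{ a.s.}$$

Constants $c,C$, and those implied by $\asymp$, depend only on $(s,r,M)$. We use two consequences of the usual Hölder estimates for products, compositions and inverses.

**(H1)** In $\mathcal M$ we have $M^{-2}\le f_i\le M^2$ and $\|f_i\|_{C^r}\le C$. For a suitable $C_0$, the function $\mu$ belongs to the compact set $\mathcal U=\{v:v\ge1/M,\ \|v\|_{C^s}\le C_0\}$.

**(H2)** Suppose that a random density $f_1$ and $\mu=E\psi_{f_1}$ satisfy $\|f_1-1\|_{C^r}\le c$ a.s. and $\|\mu-1\|_{C^s}\le c$, with $c$ small. Then $f=\mathcal D(\mu)$ and $\gamma_1=F^{-1}\circ F_1$ define a member of $\mathcal M$. Indeed, $f=\psi_f^{-2}\circ F$ is close to $1$ in $C^s$, and $\dot\gamma_1=(\psi_f^2\circ F_1)f_1$ is close to $1$ in $C^r$. Lemma 1 gives (1).

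For $k\ge1$ define
$$p_k=2+\frac1s+\frac{k-1}{kr},\qquad a_k=\frac{sp_k}2-k,\qquad
\varepsilon_k=(n\Lambda^k)^{-1/p_k}=\Lambda^{-s/2}\Big(\frac{\Lambda^{a_k}}n\Big)^{1/p_k}.$$
Let $a=\max_ka_k$, so that $a\ge a_1=s-\frac12>0$. Let
$$\mathcal K=\{k\ge2:a_k\ge s\}=\Big\{k\ge2:\frac sr\ge\frac{k(2k-1)}{k-1}\Big\}.$$
This set is finite, and it is empty exactly when $s<6r$. Finally, put
$$\mathsf K(x)=\begin{cases}\sqrt{\Lambda x},&1\le x\le\Lambda,\\ x/\log(ex/\Lambda),&x>\Lambda,\end{cases}
\qquad \ell=\log\Big(e+\frac n{\Lambda^{a}}\Big),\qquad K_*=\mathsf K(\ell),$$
and
$$\boxed{\ \rho(n,\Lambda)=n^{-1/2}+\max_{k\in\mathcal K}(n\Lambda^k)^{-1/p_k}+K_*^{-s}\ }\tag{4}$$
where an empty maximum is $0$.

We have $\sqrt\Lambda\le\mathsf K(x)\le\max(\sqrt{\Lambda x},x)$. Changing $x$ or $\Lambda$ by a bounded factor changes $\mathsf K(x)$ by a bounded factor. The same holds for $K_*$ and $\rho$ as functions of $\Lambda$.

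### 2.4 Intensity Estimation Method

Assigning the events of a trial at random to several groups produces conditionally independent Poisson processes. In the next two subsections, $Y,Y_0,Y_1,\dots$ are independent Poisson processes on $[0,1]$ with intensity $\tau g$. Here $\tau$ is known, $g>0$ and $G(1)\le2$.

#### 2.4.1 Phase Weights

Let $N(t)=Y[0,t]$. For $L\le\infty$, define
$$W_j(t)=\sum_{q=0}^{L}\binom{N(t)}q\Big(\frac{2\pi\mathrm i j}\tau\Big)^q,\qquad\text{so that}\qquad EW_j(t)=\sum_{q=0}^L\frac{(2\pi\mathrm i jG(t))^q}{q!}.\tag{5}$$
For $L=\infty$ we have $W_j(t)=(1+2\pi\mathrm i j/\tau)^{N(t)}$, which is unbiased for $e^{2\pi\mathrm i jG(t)}$.

#### 2.4.2 Estimation of the Square Root

Put $\eta=\min(r/2,1/4)$ and $J=\lceil s/\eta\rceil$. For $l\ge0$, let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil r\rceil-1$ on $2^l\lceil\tau\rceil$ equal cells. It acts on measures through its kernel. Put $\Delta_l=\Pi_l-\Pi_{l-1}$ and $Z_j=Y_j/\tau$.

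**Algorithm 1: Multiscale Estimate of $\sqrt g$.** The inputs are $Y_0,\dots,Y_J$ and an accuracy $\varepsilon\in(0,3]$.

1. Let $\tilde g$ be the histogram of $Z_0$ on $\lceil\sqrt\tau\rceil$ equal cells, clipped to $[1/(2M^2),2M^2]$.
2. Let $\bar l$ be the least positive integer with $2^{-r\bar l}\le\varepsilon$. Define $x_k$ by $2^{x_k}=\max(1,\varepsilon^{-1/(kr)}/\tau)$.
3. Let $\mathcal A_0$ contain only the empty tuple, and let $\mathcal A_1=\{1,\dots,\bar l\}$. For $k\ge2$, let $\mathcal A_k$ consist of the tuples $\mathbf l\in\{1,\dots,\bar l\}^k$ whose decreasing rearrangement satisfies
$$l_{(2)}\le x_k+\frac{2y}{2k-1},\qquad y=\sum_{j=3}^k(l_{(2)}-l_{(j)}).\tag{6}$$
4. Return the function
$$V=\sum_{0\le k\le q\le J}\binom{1/2}q\binom qk\tilde g^{1/2-q}\prod_{j=k+1}^q(\Pi_0Z_j-\tilde g)\sum_{\mathbf l\in\mathcal A_k}\prod_{j=1}^k\Delta_{l_j}Z_j.\tag{7}$$

The finest scale $l_{(1)}$ does not enter (6), because it costs nothing in variance once $V$ is integrated. The coefficient $2/(2k-1)$ makes both the bias and the variance geometric sums. This avoids a logarithmic loss.

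**Algorithm 2: Polynomial Estimate of $\sqrt g$.** The inputs are $Y_0$, integers $d,m\ge1$, and $B\ge1$. Here $g$ is constant on each of $d$ equal cells, and $g\le B$.

1. Expand
$$P(x)=B^{-1/2}x\sum_{k=0}^m\binom{2k}k4^{-k}(1-x/B)^k=\sum_{q=1}^{m+1}b_qx^q.$$
2. Let $N_t$ be the number of events of $Y_0$ in the cell containing $t$. Return
$$V(t)=\sum_qb_q(d/\tau)^qN_t(N_t-1)\cdots(N_t-q+1).$$

#### 2.4.3 Estimation Algorithm

To *jitter* a trial is to move each event independently to a uniform position in its cell. This replaces $f_i$ by its cell average $\bar f_i$. The constant $c_0>0$ below is small and is fixed in the proof of Theorem 1.

**Algorithm 3: Intensity Estimation.**

1. Split every trial into two halves by fair coin tosses. Let $\hat\Lambda$ be the larger of $1$ and twice the mean count of the first halves. Let $\hat\rho,\hat K_*$ be the values of $\rho,K_*$ at $(n,\hat\Lambda)$. From now on, use only the second halves.
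2. *Dense case, $\log n<6\hat\Lambda$.* Split each half into $J+2$ equally likely groups. Put $\tau=\hat\Lambda/(2J+4)$ and $K=\lceil c_0\hat\rho^{-1/s}\rceil$. Compute $W_{ij}$ from one group by (5) with $L=\infty$. Compute $V_i$ from the others by Algorithm 1 with $\varepsilon=\hat\rho$.
3. *Sparse case, $\log n\ge6\hat\Lambda$.* Put $m=\lceil(\log n)^{1/5}\rceil$, $d=2^m$, $B=2M^2$, $\tau=\hat\Lambda/4$ and $K=\lceil c_0\hat K_*\rceil$. Jitter each half on $d$ cells and split it into two equally likely groups. Compute $W_{ij}$ from one by (5) with $L=100K$. Compute $V_i$ from the other by Algorithm 2.
4. For $|j|\le K$, put $\hat\theta_j=n^{-1}\sum_i\int_0^1W_{ij}V_i$.
5. Let $\hat\mu$ minimize $\sum_{|j|\le K}|\theta_j(v)-\hat\theta_j|^2$ over $v\in\mathcal U$. Return $\hat f=\mathcal D(\hat\mu)$ and $\hat\lambda=\hat\Lambda\hat f$.

## 3 Asymptotic Theory on Optimal Rates

The assumptions of this section are as follows.

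1. The observations follow the model of Section 2.1, with $\Lambda\ge1$.
2. The pair $(f,\text{law of }\gamma_1)$ is an unknown member of $\mathcal M$, where $s>1/2$, $0<r\le s$ and $M>1$.

**Theorem 1.** *There are $c,C>0$, depending only on $(s,r,M)$, such that for all $n\ge1$ and $\Lambda\ge1$,*
$$c\,\rho(n,\Lambda)^2\le\inf_{\hat f}\sup_{\mathcal M}E\,d_{ext}(\hat f,f)^2\le C\rho(n,\Lambda)^2.$$
*Algorithm 3 attains the upper bound without knowing $\Lambda$. The lower bound holds for all estimators, including randomized ones that know $\Lambda$.*

*Proof of the upper bound.*

**Step 1: reduction to Fourier coefficients.** Put $\kappa=\Lambda/\hat\Lambda$ and $\mathcal E=\{1/2\le\kappa\le2\}$. The counts of the first halves are independent of the warpings and of the second halves. The fourth central moment of the Poisson law gives
$$P(\mathcal E^c)+E[(\kappa-1)^4\mathbf 1_{\mathcal E}]\le C(n\Lambda)^{-2}.\tag{8}$$
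Since $d_{ext}^2\le2$, the event $\mathcal E^c$ contributes at most $C\rho^2$ to the risk. Condition on a value of $\hat\Lambda$ in $\mathcal E$. Then $\hat\rho\asymp\rho$, $\hat K_*\asymp K_*$ and $\tau\asymp\Lambda$. Each group in trial $i$ has intensity $\tau g$, where $g=\kappa f_i$ in the dense case and $g=\kappa\bar f_i$ in the sparse case.

By (2), Lemma 2(c) and the definition of $\hat\mu$,
$$d_{ext}(\hat f,f)^2\le C\sum_{|j|\le K}|\hat\theta_j-\theta_j(\mu)|^2+CK^{-2s}.\tag{9}$$
In both cases $K^{-s}\le C\rho$.

Write $v^{[\kappa]}(u)=\kappa^{-1/2}v(u/\kappa)$. With $g=\kappa f_1$, the change of variables in (3) gives
$$E\int e^{2\pi\mathrm i jG}\sqrt g=\theta_j(\mu^{[\kappa]})=\sqrt\kappa\int_0^1e^{2\pi\mathrm i j\kappa u}\mu(u)\,du .$$
Put $s_1=\min(s,1)$. The Fourier integral of an $s_1$-Hölder function on an interval is $O(|\omega|^{-s_1})$ at frequency $\omega$. Differentiating in $\kappa$ therefore gives
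$$\sum_{|j|\le K}|\theta_j(\mu^{[\kappa]})-\theta_j(\mu)|^2\le CK^{3-2s_1}(\kappa-1)^2.\tag{10}$$
Let $T_j=\int W_{1j}V_1$. Apart from (10), the expected sum in (9) is at most a constant times
$$\mathsf B+\frac1n\sum_{|j|\le K}E|T_j|^2,\qquad\mathsf B=\sum_{|j|\le K}|ET_j-\theta_j(\mu^{[\kappa]})|^2.\tag{11}$$

**Step 2: the dense case.** We drop the trial index. Here $\ell\le C\Lambda$, so $K_*\le C\sqrt{\Lambda\ell}\le C\Lambda$. Put
$$\eta'=\min(2\eta,s-\tfrac12),\qquad\vartheta=\eta'/(4s)\le\tfrac14 .$$
Since $K\le1+Cc_0K_*$, a small $c_0$ ensures
$$A_K:=e^{8\pi^2K^2/\tau}\le Ce^{\vartheta\ell}\le Cn^\vartheta .$$

Let $v=E[V\mid\gamma_1,Y_0]$. Lemma 4 and $\Lambda^{-s}\le C\rho$ give $E\|v-\sqrt g\|^2\le C\rho^2$. In the notation of Lemma 3, $ET_j=E\theta_j(v^\sharp)$. Lemma 2(a) then gives $\mathsf B\le C\rho^2$.

For the second moments, write $V=\sqrt g+(v-\sqrt g)+(V-v)$ and treat the three parts separately.

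* For $\sqrt g$, apply Lemma 3 separately to $|j|\le\sqrt\Lambda$ and to $\sqrt\Lambda<|j|\le K$. The first range contributes at most $C$. Each function $(\sqrt g)^\sharp\mathbf 1_{[x,\infty)}$ is bounded and $\min(r,1)$-Hölder on an interval, and zero outside it. Translation by $y\le1$ therefore moves it by at most $Cy^{\min(r,1/2)}$ in $\mathbb L^2$. By Lemma 2(b), the second range contributes at most $CA_K\Lambda^{-2\eta}$.
* For $v-\sqrt g$, Lemmas 3 and 2(a) give $CA_K\rho^2$.
* For $V-v$, condition on $W_j$. Lemmas 4 and 3 give $CA_KK\,\Xi(\hat\rho)$, where $\Xi$ is defined in Lemma 4.

We have $K\le C\rho^{-1/s}$, so $K\,\Xi(\hat\rho)/n\le C\rho^2\max_{k\le J}(\varepsilon_k/\rho)^{p_k}$. By (8), the expectation of (10) over the dense part of $\mathcal E$ is at most $C\ell\Lambda^{1/2-s_1}/n\le Cn^{\vartheta-1}\Lambda^{-\eta'}$. The dense case thus contributes at most
$$C\rho^2+Cn^{\vartheta-1}\Lambda^{-\eta'}+C\rho^2e^{\vartheta\ell}\max_{1\le k\le J}(\varepsilon_k/\rho)^{p_k}.\tag{12}$$

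If $n\le\Lambda^{4s}$, the second term is at most $C/n$. Otherwise it is at most $Cn^{-1/2}\le C\Lambda^{-2s}\le C\rho^2$.

For the third term, we first check that $\varepsilon_k\le C\rho$ for all $k\le J$. This is immediate for $k\in\mathcal K$, so suppose $a_k<s$. If $n\le\Lambda^s$, then $p_k\geq2$ gives $\varepsilon_k\le n^{-1/2}$. If $n>\Lambda^s$, then $\varepsilon_k\le\Lambda^{-s/2}n^{-c}\le CK_*^{-s}$.

This bounds the third term when $n\le\Lambda^a$, since then $\ell\le2$. When $n>\Lambda^a$, we use $\rho\ge c(\Lambda\ell)^{-s/2}$ to obtain
$$(\varepsilon_k/\rho)^{p_k}\le C\ell^{sp_k/2}\Lambda^{a}/n\le C\ell^Ce^{-\ell}.$$
Hence (12) is at most $C\rho^2$.

**Step 3: the sparse case.** Now $\Lambda\le C\log n$, and the definition of $\mathsf K$ gives $K_*\log(e+K_*/\Lambda)\le C\log n$. In particular, $K\le C\log n$.

From (5), $|W_j(t)|\le(1+2\pi K/\tau)^L2^{N(t)}$. Also $E4^{N(t)}\le e^{6\tau}\le n^{1/4}$. For small $c_0$ it follows that $E|W_j(t)|^2\le Cn^{1/2}$. Lemma 5 and conditional independence give
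$$E|T_j|^2\le Cn^{1/2}e^{Cm^2}\le Cn^{3/4}.$$

The mean in (5) differs from $e^{2\pi\mathrm i jG(t)}$ by at most $(4\pi K)^{L+1}/(L+1)!\le e^{-L}$. Moreover, $\|\bar f_1-f_1\|_\infty\le Ce^{-cm}$ by (H1), and $\|P(g)-\sqrt g\|_\infty\le Ce^{-cm}$ by Lemma 5. Therefore
$$\mathsf B\le C(Ke^{-2L}+K^3e^{-cm})\le CK^{-2s}.$$
The remaining terms of (10) and (11) contribute at most $C(\log n)^3n^{-1/4}\le CK_*^{-2s}$. This proves the upper bound. ∎

*Proof of the lower bound.* Let $R$ be the minimax risk in the theorem. We treat the three terms of (4) in turn.

**The first term.** Fix a nonconstant smooth density $g_1$ close to $1$. Let $f_1=g_1$ with probability $p=\frac12\pm\frac1{8\sqrt n}$, and let $f_1=1$ otherwise. By (H2), both models belong to $\mathcal M$. The functions $1$ and $\psi_{g_1}$ are linearly independent, so the direction of $\mu=(1-p)+p\psi_{g_1}$ moves at nonzero speed in $p$. The two targets are thus at distance at least $cn^{-1/2}$. Even if all the $f_i$ are revealed, the squared Hellinger distance between the samples is at most $1/8$. The two-point bound [16, Chapter 2] gives $R\ge c/n$.

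For the other terms we use Lemma 7, with its constants $c_1,c_2,C_1$ and quantities $\mathcal I,\mathcal O$. Below, $t>0$ is a sufficiently small constant.

**The second term.** For $k\in\mathcal K$, take $L=0$, $b=t\varepsilon_k^{1/s}$ and $D=\lfloor c_1/b\rfloor$. Then $n\mathcal I/D\le Cn\Lambda^kb^{sp_k}=Ct^{sp_k}$. Lemma 7(i) gives $R\ge c\varepsilon_k^2$.

**The third term.** If $n\le\Lambda^{\max(a,s)}$, one of the first two terms is at least $\Lambda^{-s/2}\ge K_*^{-s}$, and we are done.

Next put $\ell_0=\log(e+n)$ and $K_0=\mathsf K(\ell_0)$. Take
$$k=1,\qquad D=1,\qquad b=t/K_0,\qquad L=\lceil2\min(\ell_0,K_0)\rceil .$$
Then $(L+1)b\le4t$. If $\ell_0\le\Lambda$, we have $C_1L\Lambda b^2\le Ct^2$ and $L\ge2\ell_0$. If $x=\ell_0/\Lambda>1$, we have
$$C_1L\Lambda b^2\le Ct^2\log(ex)/x\le Ct^2(ex)^{-1/2},\qquad L\ge2\ell_0/\log(ex).$$
In both cases $\mathcal O\le c_2e^{-\ell_0}\le c_2/n$. Lemma 7(ii) gives $R\ge cK_0^{-2s}$.

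This suffices whenever $\ell\asymp\ell_0$. That holds if $a<s$ and $n>\Lambda^s$. It also holds if $a\ge s$ and $n>\Lambda^{a+\upsilon}$, where $\upsilon=\min(1,a-\frac12)>0$.

The remaining case is $a\ge s$ and $\Lambda^a<n\le\Lambda^{a+\upsilon}$. Here $\ell\le2\Lambda$, so $K_*\asymp\sqrt{\Lambda\ell}$. Choose $k\in\mathcal K$ with $a_k=a$, and take
$$L=\lceil\ell\rceil,\qquad b=t(\Lambda\ell)^{-1/2},\qquad D=\lfloor c_1/((L+1)b)\rfloor .$$
Then $(L+1)b\le5t$. Since $sp_k>2$,
$$\mathcal O\le e^{-\ell}\le\frac{\Lambda^a}n,\qquad
\mathcal I\le\Lambda^{1/2-a}\le\frac{\Lambda^a}n,\qquad
\frac{\mathcal I}D\le C\ell\Lambda^kb^{sp_k}\le Ct\Lambda^{-a}.$$
Lemma 7(iii) gives $R\ge cb^{2s}\ge cK_*^{-2s}$. ∎

**Corollary 1.** *If $s\ge1$, the minimax risk over $\mathcal M$ for the loss $\|\hat\lambda-\lambda\|^2/\Lambda^2$ is also of order $\rho^2$, and Algorithm 3 attains it.*

*Proof.* Consider densities $g,h$ that are uniformly Lipschitz and bounded above and below. The distances $\|G-H\|_\infty$ and $\|G^{-1}-H^{-1}\|_\infty$ are comparable, and they are bounded by a constant times either $\|g-h\|$ or $d_{ext}(g,h)$. The identities $g=\psi_g^{-2}\circ G$ and $\psi_g=g^{-1/2}\circ G^{-1}$ now give $\|g-h\|\asymp d_{ext}(g,h)$.

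This applies to $\hat f$ and $f$. Together with $E(\hat\Lambda/\Lambda-1)^2\le C/n$, it proves the upper bound. For the lower bound, project $\hat\lambda/\Lambda$ in $\mathbb L^2$ onto the admissible densities, which at most doubles its error, and apply Theorem 1. ∎

## 4 Extension to Intensities without Smoothness

We now assume only the model of Section 2.1. The density and the derivatives of the warpings may be discontinuous, unbounded, or not bounded away from zero.

**Estimation Method.** For $n\ge2$, carry out Steps 1, 3 and 4 of Algorithm 3, whatever the value of $\hat\Lambda$, with
$$m=K=\lceil(\log n)^{1/5}\rceil,\qquad d=\lceil\sqrt m\rceil,\qquad B=2d,\qquad L=\infty .$$
Put $\hat\mu(u)=\max\{1/n,\sum_{|j|\le K}\hat\theta_je^{-2\pi\mathrm i ju}\}$, and return $\hat f=\mathcal D(\hat\mu)$. The sum is real because $\hat\theta_{-j}=\overline{\hat\theta_j}$. No property of the model is needed for tuning.

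**Theorem 2.** *For every model of Section 2.1 and every $\epsilon>0$,*
$$\sum_{n\ge2}\ \sup_{\Lambda\ge1}P\{d_{ext}(\hat f,f)>\epsilon\}<\infty .$$
*Consequently, $d_{ext}(\hat f,f)\to0$ almost surely as $n\to\infty$, along every sequence $\Lambda_n\ge1$, including constant sequences.*

*Proof.* By (8), we may work on $\mathcal E$. There $g=\kappa\bar f_1\le B$ and $\tau\ge1/4$.

For $|j|\le K$, the Poisson generating function gives $E|W_j(t)|^4\le e^{CK^4}$. With Lemma 5, this yields $E|T_j|^4\le n^{o(1)}$, uniformly in $\Lambda$ and $\hat\Lambda$. The fourth moment bound for sums of independent variables gives, conditionally on $\hat\Lambda$,
$$E\Big(\sum_{|j|\le K}|\hat\theta_j-ET_j|^2\Big)^2\le n^{-2+o(1)}.\tag{13}$$
Also $|\theta_j(\mu^{[\kappa]})-\theta_j(\mu)|\le C(1+|j|)|\kappa-1|$. By (8), the same bound $n^{-2+o(1)}$ holds for the second moment on $\mathcal E$ of the left side of (10).

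It remains to bound $\mathsf B$. We have $E[T_j\mid\gamma_1]=\theta_j(P(g)^\sharp)$ and $(\sqrt g)^\sharp=\psi_{\bar f_1}^{[\kappa]}$. By Lemma 5,
$$\|P(g)^\sharp-(\sqrt g)^\sharp\|^2=\int\big(1-P(g)/\sqrt g\big)^2\le\int e^{-m\bar f_1/B}.$$
Lemma 2(a) then gives
$$\mathsf B\le6E\int e^{-m\bar f_1/B}+6E\|\psi_{\bar f_1}-\psi_{f_1}\|^2.\tag{14}$$
The right side does not depend on $\Lambda$ or $\hat\Lambda$.

Its first term tends to zero, because $m/B\to\infty$ and $\bar f_1\to f_1>0$ in measure. For the second term, note that $\psi_{\bar f_1}^2$ is the average of $\psi_{f_1}^2$ over the intervals $F_1([q/d,(q+1)/d])$. Their mesh tends to zero, so
$$\|\psi_{\bar f_1}-\psi_{f_1}\|^2\le\|\psi_{\bar f_1}^2-\psi_{f_1}^2\|_{\mathbb L^1}\to0 .$$
Bounded convergence shows that (14) tends to zero.

Since $\mu\ge0$, Parseval's identity gives
$$\|\hat\mu-\mu\|\le\frac1n+\Big(\sum_{|j|\le K}|\hat\theta_j-\theta_j(\mu)|^2+\sum_{|j|>K}|\theta_j(\mu)|^2\Big)^{1/2}.$$
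The last sum tends to zero. Markov's inequality, (13), (14) and (2) prove the summability. The Borel–Cantelli lemma gives almost sure convergence. ∎

A uniform rate does require some smoothness of the warpings. If the Hölder condition on $\dot\gamma_1$ in Definition 1 is replaced by $\dot\gamma_1\le M$, the minimax risk is at least a positive constant for all $n$ and $\Lambda$. To see this, use the construction of Lemma 7 with $k=2$, $L=0$ and $D=1$. Fix $b$ and $\delta$ small, and let $h\to0$. The two targets remain in the $C^s$ ball and stay at distance at least $c\delta^2$. The squared Hellinger distance between the samples is at most $Cn\Lambda^2h\delta^4$, which tends to zero.

## 5 Illustration of the Rates

For fixed $\Lambda$, the rate (4) is of order $(\log\log n/\log n)^s$. At the other extreme, (4) shows that the rate $n^{-1/2}$ is attainable exactly when
$$\Lambda\gtrsim\begin{cases}n^{1/s}/\log(e+n),&s<6r,\\ n^{\frac1{4s}+\frac1{8r}},&s\ge6r.\end{cases}$$

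Between these extremes, let $n=\Lambda^\alpha$ with $\alpha$ fixed and $\Lambda\to\infty$. An error of order $\Lambda^{-y}$, with $0<y<s/2$, is attainable exactly when
$$\alpha\ge\max\{2y,\ \max_{k\ge2}(p_ky-k)\}.$$
An index $k\ge3$ attains this maximum when $k(k-1)r\le y\le k(k+1)r$. It therefore has a regime of its own exactly when $s>2k(k-1)r$. The table shows the case $s=2$, $r=1/8$.

| Range of $\alpha$ | Minimax rate | Limiting factor |
|---|---|---|
| $0<\alpha\le8/9$ | $n^{-1/2}$ | variation between trials |
| $8/9\le\alpha\le23/8$ | $(n\Lambda^2)^{-2/13}$ | pairs of nearby events |
| $23/8\le\alpha\le29/6$ | $(n\Lambda^3)^{-6/47}$ | triples of nearby events |
| $\alpha>29/6$ | $(\Lambda\log n)^{-1}$ | uncertainty in the alignment |

## 6 Discussion

Recovering the Karcher mean does not require recovering any individual trial. Estimating the integrand of (3) with little bias, and averaging afterwards, gives consistency at a fixed total intensity and the optimal rate over $\mathcal M$.

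These results concern the estimators constructed here, and we make no claim about the rate of the kernel estimator of [14]. Algorithm 3 uses $(s,r,M)$, and its constants have not been tuned for practical use. We leave open adaptation to the smoothness, the exact rate for $s\le1/2$ or $r>s$, and intensities that vanish on intervals.

## Appendix

### A. Lemmas for the upper bounds

Part (c) of the first lemma is a stability estimate of the kind used in generalized sampling [1].

**Lemma 2.**

*(a) If $v$ is supported in $[-1,2]$, then $\sum_j|\theta_j(v)|^2\le3\|v\|^2$.*

*(b) If $v$ is supported in $[0,2]$ and $K\ge1$, then*
$$\sum_{|j|>K}|\theta_j(v)|^2\le3\sup_{0\le y\le1/K}\|v(\cdot+y)-v\|^2.$$

*(c) If $v\in C^s[0,1]$ and $K\ge1$, then*
$$\|v\|\le2\Big(\sum_{|j|\le K}|\theta_j(v)|^2\Big)^{1/2}+CK^{-s}\|v\|_{C^s}.$$

*Proof.* For (a), apply Parseval's identity to the periodization of $v$. For (b), apply (a) to $v(\cdot+y)-v$ and average over $y$. For $|j|>K$ we have $K\int_0^{1/K}|e^{2\pi\mathrm i jy}-1|^2dy\ge1$.

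For (c), let $p$ be the piecewise Taylor polynomial of $v$, of degree at most $\lceil s\rceil-1$, on $d=\lfloor cK\rfloor$ equal cells. If $d=0$ the claim is trivial. Otherwise $\|v-p\|\le CK^{-s}\|v\|_{C^s}$.

On each cell $I$, equivalence of norms on polynomials gives $\sup_I|p|^2\le Cd\int_Ip^2$ and $\sup_I|p'|\le Cd\sup_I|p|$. Hence $\|p(\cdot+y)-p\|^2\le Cdy\|p\|^2$ for $y\le1/d$. For small $c$, part (b) gives $\sum_{|j|>K}|\theta_j(p)|^2\le\frac34\|p\|^2$. Therefore $\|p\|\le2(\sum_{|j|\le K}|\theta_j(p)|^2)^{1/2}$, and the triangle inequality finishes the proof. ∎

**Lemma 3.** *For a real function $v$ on $[0,1]$, put $v^\sharp=(v/g)\circ G^{-1}$ on $[0,G(1)]$. Then $\int e^{2\pi\mathrm i jG}v=\theta_j(v^\sharp)$ and $\|v^\sharp\|^2=\int v^2/g$.*

*Let $L=\infty$, and let $\mathcal J$ be a set of integers in $[-K,K]$. Then $E|W_j(t)|^2\le e^{8\pi^2K^2/\tau}$ for $j\in\mathcal J$, and*
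$$\sum_{j\in\mathcal J}E\Big|\int W_jv\Big|^2\le e^{8\pi^2K^2/\tau}\sup_{x\ge0}\sum_{j\in\mathcal J}|\theta_j(v^\sharp\mathbf 1_{[x,\infty)})|^2 .$$

*Proof.* The first two identities are changes of variables. Put $\omega_j=4\pi^2j^2/\tau$, $u=G(t)$ and $u'=G(t')$. Independence of increments gives
$$EW_j(t)\overline{W_j(t')}=e^{2\pi\mathrm i j(u-u')}e^{\omega_j\min(u,u')}.$$
Taking $t=t'$ proves the pointwise bound. Next,
$$e^{\omega_j\min(u,u')}=1+\int_0^2\omega_je^{\omega_jx}\mathbf 1_{\{x\le u\}}\mathbf 1_{\{x\le u'\}}dx .$$
It follows that
$$E\Big|\int W_jv\Big|^2=|\theta_j(v^\sharp)|^2+\int_0^2\omega_je^{\omega_jx}|\theta_j(v^\sharp\mathbf 1_{[x,\infty)})|^2dx.$$
Bound $\omega_j$ by $4\pi^2K^2/\tau$ and sum over $j$. ∎

**Lemma 4.** *Suppose that $\tau\ge c$, $1/(2M^2)\le g\le2M^2$ and $\|g\|_{C^r}\le C$. Let $V$ be given by Algorithm 1, and let $v=E[V\mid Y_0]$. Then*
$$E\|v-\sqrt g\|^2\le C(\varepsilon^2+\tau^{-2s}).$$
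*For every deterministic complex $w\in\mathbb L^2[0,1]$,*
$$E\Big|\int w(V-v)\Big|^2\le C\,\Xi(\varepsilon)\|w\|^2,\qquad\Xi(\varepsilon)=\max_{1\le k\le J}\tau^{-k}\varepsilon^{-(k-1)/(kr)} .$$

*Proof.* The kernel of $\Pi_l$ is bounded by $C2^l\tau$, and it vanishes unless its arguments lie in the same cell. Together with polynomial approximation, this gives
$$E\Pi_lZ_j=\Pi_lg,\qquad E(\Pi_lZ_j(t))^2\le C2^l,\qquad\|g-\Pi_lg\|_\infty\le C(2^l\tau)^{-r}.\tag{15}$$
The histogram has bias $O(\tau^{-\min(r,1)/2})$, and its stochastic error is $O(\tau^{-1/4})$ in every fixed moment. Clipping does not increase the error. Hence $E|\tilde g(t)-g(t)|^{2J+2}\le C\tau^{-2s}$.

*Bias.* Taylor's formula gives
$$\sqrt g=\sum_{q=0}^J\binom{1/2}q\tilde g^{1/2-q}(g-\tilde g)^q+O(|g-\tilde g|^{J+1}).$$
Insert $g-\tilde g=(\Pi_0g-\tilde g)+\sum_{l\ge1}\Delta_lg$ and expand. By independence, $v$ is this expansion with the tuples outside $\mathcal A_k$ omitted. The coefficients of the omitted terms are bounded, and
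$$\prod_j|\Delta_{l_j}g|\le C\tau^{-kr}2^{-r\sum_jl_j}.$$
Tuples with an entry above $\bar l$ contribute at most $C2^{-r\bar l}\le C\varepsilon$.

For a tuple violating (6), put $l=l_{(2)}$ and $y_j=l-l_{(j)}$ for $j\ge3$, so that $y=\sum_jy_j$. Summing first over $l_{(1)}\ge l$, these tuples contribute at most
$$C\tau^{-kr}\sum_{y_3,\dots,y_k\ge0}\ \sum_{l>x_k+2y/(2k-1)}2^{-r(kl-y)}
\le C(\tau2^{x_k})^{-kr}\sum_{y_3,\dots,y_k\ge0}2^{-ry/(2k-1)}\le C\varepsilon .$$
This proves the first claim.

*Variance.* Condition on $Y_0$. The restrictions of $V$ to the $\lceil\tau\rceil$ cells $I$ of level $0$ are independent. It therefore suffices to prove
$$E\Big|\int_IwV\Big|^2\le C\,\Xi(\varepsilon)\int_I|w|^2.\tag{16}$$
The terms of (7) with $k=0$ satisfy (16) by Cauchy–Schwarz, (15) and $|I|\le1/\tau$.

Fix $1\le k\le q$. Group the tuples by the first position $j^*$ of their largest entry and by their entries at all other positions. Condition (6) depends only on those other entries. So within a group, $l_{j^*}$ runs over an interval of integers. The sum of $\Delta_l$ over this interval is an orthogonal projection $Q$, which acts separately on each cell $I$.

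The group contributes
$$\int_Iu\,QZ_{j^*}=\int_I(Qu)\,dZ_{j^*},$$
where $u$ is $w$ times all the remaining factors. The function $u$ is independent of $Z_{j^*}$. Given $u$, the second moment of this integral is
$$\frac1\tau\int_I|Qu|^2g+\Big|\int_I(Qu)g\Big|^2\le\frac C\tau\int_I|u|^2.$$
By (15) and independence,
$$E\int_I|u|^2\le C\,2^{\sum_{j\ne j^*}l_j}\int_I|w|^2.$$

Now sum over the groups by Minkowski's inequality. For $k=1$ there is one group, with second moment at most $C\tau^{-1}\int_I|w|^2$. For $k\ge2$, the sum of the square roots of the factors $2^{\sum_{j\ne j^*}l_j}$ is at most
$$C\sum_{y_3,\dots,y_k\ge0}\ \sum_{l\le x_k+2y/(2k-1)}2^{((k-1)l-y)/2}
\le C2^{(k-1)x_k/2}\sum_{y_3,\dots,y_k\ge0}2^{-y/(4k-2)}\le C2^{(k-1)x_k/2}.$$
Since $2^{(k-1)x_k}/\tau\le\Xi(\varepsilon)$, this proves (16). ∎

**Lemma 5.** *Let $\tau\ge1/4$, and let $V$ be given by Algorithm 2. Then*
$$EV(t)=P(g(t)),\qquad (EV(t)^4)^{1/4}\le(Cdm)^{m+1},$$
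*with an absolute constant $C$. Moreover, $0\le1-P(x)/\sqrt x\le e^{-mx/B}$ for $0<x\le B$.*

*Proof.* The mean follows from the factorial moments of $N_t$, which is Poisson with mean $\tau g(t)/d\le2\tau$. We have $\sum_q|b_q|\le2^{m+1}$ and $EN_t^{4q}\le(2\tau+4q)^{4q}$. Minkowski's inequality gives the moment bound.

The coefficients $\binom{2k}k4^{-k}$ of the series for $(1-y)^{-1/2}$ are positive and decreasing. For $0\le y<1$, the tail beyond degree $m$ is therefore at most $y^{m+1}(1-y)^{-1/2}$. Take $y=1-x/B$. ∎

### B. Lemmas for the lower bound

Write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\mathsf T(P,Q)=\int(p-q)^2/(p+q)$. We use the standard facts that $H^2\le\mathsf T\le2H^2$, that $H^2$ is jointly convex and subadditive over products, and that the total variation distance is at most $H$.

**Lemma 6.** *Let $L\ge1$ and $\xi\sim\mathrm{Bin}(L,1/2)$. Given $\xi$, let a Poisson process on a subset of $[0,1]$ have the nonnegative intensity $\Lambda(1+\xi\phi)$, where $\phi$ is bounded. Let $P_e$ and $P_o$ be its laws given that $\xi$ is even and odd, respectively. Then*
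$$H^2(P_e,P_o)\le4(2eL\Lambda\|\phi\|^2)^L.$$

*Proof.* Put $x=\Lambda\|\phi\|^2$. We may assume $eLx\le1/2$, since $H^2\le2$. Let $\mathcal L_y$ be the likelihood ratio of the intensity $\Lambda(1+y\phi)$ with respect to the intensity $\Lambda$. Under the latter, $E_0\mathcal L_y\mathcal L_{y'}=e^{xyy'}$.

The densities of $P_e$ and $P_o$ satisfy
$$p_e-p_o=2E_\xi[(-1)^\xi\mathcal L_\xi],\qquad p_e+p_o\ge2^{1-L}.$$
Also $E[(-1)^\xi\xi^q]=0$ for $q<L$. Using $q!\ge(L/e)^q$ for $q\ge L$, we get
$$\mathsf T(P_e,P_o)\le2^{L+1}\sum_{q\ge L}\frac{x^q}{q!}\big(E[(-1)^\xi\xi^q]\big)^2\le2^{L+1}\sum_{q\ge L}(eLx)^q\le4(2eLx)^L .\qquad∎$$

**Lemma 7.** *There are $c_1,c_2,C_1>0$ with the following property. Let $k\in\{1\}\cup\mathcal K$. Let $b>0$ and integers $L\ge0$, $D\ge1$ satisfy $D(L+1)b\le c_1$. Put*
$$\mathcal I=\Lambda^kb^{sp_k-1},\qquad\mathcal O=(C_1L\Lambda b^2)^L .$$
*Then the minimax risk satisfies $R\ge cb^{2s}$ in each of the following cases:*

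*(i) $L=0$ and $n\mathcal I/D\le c_2$;*

*(ii) $L\ge1$, $D=1$ and $n\mathcal O\le c_2$;*

*(iii) $L\ge1$ and $n(\mathcal O+\mathcal I)\mathcal I/D\le c_2$.*

*Proof.* We hide the signal twice. It lies in the $k$-th moment of fine oscillations, and its sign is tied to the parity of a random displacement of the quantile levels.

**Construction.** Put $\delta=c_3b^{s/k}$, with $c_3$ small. Put $h=b$ if $k=1$, and $h=b^{s/(kr)}\le b^2$ if $k\in\mathcal K$. In both cases $\Lambda^kh^{k-1}\delta^{2k}\le\mathcal I$. Fix the following smooth functions.

* A nonzero $\Phi\ge0$, compactly supported in $(0,1)$, and $\varphi=\Phi'$. For $k\ge2$ we require $\int\varphi^k\ne0$. For odd $k$, this holds when $\Phi$ rises much more steeply than it falls.
* A function $\chi$, compactly supported in $(0,1)$ and equal to $1$ on $[\frac18,\frac78]$.
* A function $0\le\zeta_0\le1$, supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$.

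Divide $[\frac13,\frac23]$ into $D$ blocks of width $w=1/(3D)$. For $1\le j\le D$, let $0\le\zeta_j\le1$ be a rescaled copy of a fixed smooth bump, supported inside block $j$ and equal to $1$ on its middle half. For $\sigma\in\{\pm1\}^D$, put
$$m_\sigma(t)=\cos(\pi t/b)\sum_{j=1}^D\sigma_j\zeta_j(t).$$

Let $\nu_0=\mathrm{Bin}(k,1/2)$ and $\nu_1(\{x\})=(-1)^x\nu_0(\{x\})$. For one trial, draw independently $X\sim\mathrm{Bin}(L,1/2)$ and $U$ uniform on $[0,1]$. Put $A=bX$ and $t_q=h(q+U)$ for $q\in\mathbb Z$. Given $(X,U)$, draw independent variables $\xi_q$ with laws
$$(1-\zeta_0(t_q))\,\mathrm{Dirac}_0+\zeta_0(t_q)\nu_0+(-1)^Xm_\sigma(t_q)\nu_1 .$$
These are probability laws, because $|m_\sigma|\le1$ and $\zeta_0=1$ wherever $m_\sigma\ne0$. Define the random density
$$f_1(t)=1+A\chi'(t)+\delta\sum_q\xi_q\varphi\Big(\frac{t-t_q}h\Big).$$
For small $c_1$, all the perturbed cells $[t_q,t_q+h]$ lie in $[\frac18,\frac78]$. Moreover,
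$$\|f_1-1\|_{C^r}\le C(Lb+\delta h^{-r})\le C(c_1+c_3).$$

**The mean.** For small $|y|$, put $\Psi(y,x)=\psi_{1+y\varphi}(x)-1$ for $x\in[0,1]$, and $\Psi(y,x)=0$ elsewhere. Each cell keeps its mass $h$, and $F_1(t_q)=t_q+A$ for a perturbed cell. Hence
$$\psi_{f_1}(u)=\psi_{1+A\chi'}(u)+\sum_q\Psi\Big(\delta\xi_q,\frac{u-A-t_q}h\Big).$$

Put $\Psi_0(x)=\int\Psi(\delta\xi,x)\,\nu_0(d\xi)$, and define $\Psi_1$ in the same way with $\nu_1$. Averaging over $U$ turns the sum over $q$ into an integral. We also have $(-1)^X\cos(\pi(t-A)/b)=\cos(\pi t/b)$. Therefore $\mu_\sigma=E\psi_{f_1}$ is given by
$$\begin{aligned}\mu_\sigma(u)={}&E\psi_{1+A\chi'}(u)+\int_0^1E\zeta_0(u-A-hx)\,\Psi_0(x)\,dx\\
&+\sum_{j=1}^D\sigma_j\int_0^1\cos\frac{\pi(u-hx)}b\;E\zeta_j(u-A-hx)\,\Psi_1(x)\,dx.\end{aligned}\tag{17}$$

The function $\Psi$ is smooth in $(y,x)$, and integration against $\nu_1$ is a $k$-th finite difference. So $\|\Psi_0\|_\infty\le C\delta$ and, uniformly in $x$,
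$$\Psi_1(x)=(-\delta/2)^k\,\partial_y^k\Psi(0,x)+O(\delta^{k+1}).\tag{18}$$
Since $w\ge b$, formula (17) gives
$$\|\mu_\sigma-1\|_{C^s}\le C(Lb+\delta+\delta^kb^{-s})\le C(c_1+c_3).$$
By (H2), for small $c_1$ and $c_3$, every $\sigma$ defines a member of $\mathcal M$. Its target is $\mathcal D(\mu_\sigma)$.

**Separation.** Let $z=\int_0^1e^{-\mathrm i\pi hx/b}\Psi_1(x)\,dx$. We claim that $|z|\ge c\delta^k$.

For $k\ge2$, the identity $\int\Psi(y,x)\,dx=\int\sqrt{1+y\varphi}-1$ gives
$$\int\partial_y^k\Psi(0,x)\,dx=k!\binom{1/2}k\int\varphi^k\ne0 .$$
The claim follows from (18) and $h/b\le b\le c_1$.

For $k=1$, we have $h=b$ and $\partial_y\Psi(0,x)=-\varphi(x)/2$. The claim follows from (18) and
$$\operatorname{Re}\int e^{-\mathrm i\pi x}\varphi(x)\,dx=\pi\int\sin(\pi x)\Phi(x)\,dx>0 .$$

Take $c_1\le1/96$, so that $A+h\le w/8$. The middle quarter of block $j$ contains an interval $I_j$ whose length is a multiple of $2b$ and is at least $w/8$. On $I_j$, formula (17) reduces to
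$$\mu_\sigma(u)=1+\int\Psi_0+\sigma_j\operatorname{Re}(ze^{\mathrm i\pi u/b}).$$
Let $e_j$ be the unit vector proportional to $\mathbf 1_{I_j}(u)\operatorname{Re}(ze^{\mathrm i\pi u/b})$. The vectors $e_j$ are orthonormal, do not depend on $\sigma$, and are orthogonal to constants. Since $\|\mu_\sigma\|\le1$,
$$\sigma_j\langle\psi_{\mathcal D(\mu_\sigma)},e_j\rangle\ge c\delta^k\sqrt w .$$
Every estimator therefore satisfies
$$d_{ext}(\hat f,\mathcal D(\mu_\sigma))^2\ge c\delta^{2k}w\,\#\{j:\operatorname{sign}\langle\psi_{\hat f},e_j\rangle\ne\sigma_j\}.\tag{19}$$

**Distance between neighbouring models.** Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Reveal $U$, which can only increase the Hellinger distance. Given $U$ and $\epsilon=(-1)^X$, a trial splits into three independent parts:

* the events outside $[\frac18,\frac78]$, with law $O_\epsilon$;
* the events in cells that start in block $j$, with law $P_{\sigma_j\epsilon}$;
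* all remaining events, with law $Q_\epsilon$.

The law of a cell that starts in a block is a mixture of the two laws of Lemma 6, taken with $k$ in place of $L$ and with $\|\phi\|^2=h\delta^2\|\varphi\|^2$. By convexity, two such mixtures are at squared Hellinger distance at most $C(\Lambda h\delta^2)^k$. At most $2w/h$ cells start in each block. Hence
$$H^2(P_+,P_-)\le C\Lambda^kh^{k-1}\delta^{2k}/D\le C\mathcal I/D,\qquad H^2(Q_+,Q_-)\le C\mathcal I\,\mathbf 1_{\{D>1\}} .$$

If $L=0$, then $\epsilon=1$, and the two laws of a trial are at squared Hellinger distance at most $C\mathcal I/D$.

If $L\ge1$, Lemma 6 with $\phi=b\chi'$ gives $H^2(O_+,O_-)\le4\mathcal O$, for $C_1=2e\|\chi'\|^2$. The sign $\epsilon$ is uniform. With $\tilde Q_\pm=O_\pm\otimes Q_\pm$, the two laws of a trial are
$$\tfrac12(\tilde Q_+\otimes P_++\tilde Q_-\otimes P_-)\qquad\text{and}\qquad\tfrac12(\tilde Q_+\otimes P_-+\tilde Q_-\otimes P_+).$$
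Their difference is $\frac12(\tilde Q_+-\tilde Q_-)\otimes(P_+-P_-)$, and their sum is $\frac12(\tilde Q_++\tilde Q_-)\otimes(P_++P_-)$. Their $\mathsf T$-distance is therefore $\frac12\mathsf T(\tilde Q_+,\tilde Q_-)\,\mathsf T(P_+,P_-)$. So their squared Hellinger distance is at most
$$C\big(\mathcal O+\mathcal I\,\mathbf 1_{\{D>1\}}\big)\min(1,\mathcal I/D).$$

These bounds are uniform in $U$. In each of the cases (i)–(iii), a small $c_2$ makes the total variation distance between the two $n$-trial laws at most $1/2$. Under the uniform prior on $\sigma$, each sign is then misclassified with probability at least $1/4$. Averaging (19), as in Assouad's lemma [16, Chapter 2], gives
$$R\ge c\delta^{2k}wD\ge cb^{2s}.\qquad∎$$

## References

[1] B. Adcock and A. C. Hansen. Stable reconstructions in Hilbert spaces and the resolution of the Gibbs phenomenon. *Appl. Comput. Harmon. Anal.* 32, 2012.

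[2] J. Bigot, S. Gadat, T. Klein and C. Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. *Electron. J. Stat.* 7, 2013.

[3] J. Bigot, R. Gouet, T. Klein and A. López. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12, 2018.

[4] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.

[5] N. Bourarach, G. Heck and V. Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.

[6] H. Fathallah. Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567, 2026.

[7] N. W. Hengartner. Adaptive demixing in Poisson mixture models. *Ann. Statist.* 25, 1997.

[8] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.

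[9] J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[11] V. M. Panaretos and Y. Zemel. Amplitude and phase variation of point processes. *Ann. Statist.* 44, 2016.

[12] J. Peng, F. Stijven, L. Wang and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

[13] J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 2017.

[14] G. Schluck, W. Wu and A. Srivastava. Intensity estimation for Poisson process with compositional noise. arXiv:1909.10653, 2019.

[15] Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 2020.

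[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[17] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *Proc. ICML*, 2019.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.

[19] C.-H. Zhang. On estimating mixing densities in discrete exponential family models. *Ann. Statist.* 23, 1995.
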